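# A Halpern-Subgradient Method for Equilibrium and Common Fixed Point Problems in Arbitrary Reflexive Banach Spaces, with a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bregman extragradient methods are usually stated in reflexive Banach spaces, but their hypotheses on the Bregman function can hold only in superreflexive spaces. We give a self-adaptive Halpern-subgradient method that converges strongly, on solvable problems, in every reflexive space. It stores one dual vector and two numbers, and it uses neither resolvents nor a Lipschitz-type condition. Under the usual convexity and hemicontinuity assumptions, it applies to monotone bifunctions and to weakly upper semicontinuous pseudomonotone ones, provided that the subgradients are bounded on bounded sets or the feasible set has interior points. It also handles countably many quasi-Bregman nonexpansive mappings that are demiclosed with respect to the Bregman distance. Conversely, in a nonreflexive space, every deterministic method based on operator evaluations fails to converge to a solution, even weakly, on some solvable variational inequality with a Lipschitz monotone operator.

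**Keywords:** equilibrium problem; pseudomonotone; Halpern iteration; Bregman distance; reflexivity; locally uniformly convex function

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] puts convex minimization, saddle point problems, Nash equilibria and variational inequalities into one form. Given a nonempty closed convex subset $C$ of a real Banach space $E$ and a bifunction $g:C\times C\to\mathbb R$, it asks us to
$$\text{find } x\in C \text{ such that } g(x,y)\ge 0\quad\text{for all } y\in C. \tag{1}$$
We write $EP(g)$ for its solution set.

Many algorithms for (1) descend from Korpelevich's extragradient method [2], which Quoc et al. [3] adapted to pseudomonotone bifunctions satisfying a Lipschitz-type condition. Hieu [4] combined the half-space variant of Censor et al. [5] with Halpern's anchoring [6] and obtained strong convergence in Hilbert spaces. Using Bregman distances in the manner of Reich and Sabach [7], Eskandani et al. [8] moved to reflexive Banach spaces. Bokodisa, Jolaoso and Aphane [9] then proposed a Halpern subgradient extragradient method in that setting, with self-adaptive steps and countably many fixed point constraints.

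Reflexivity is a natural hypothesis, because the existence theory for (1) rests on weak compactness [10]. The convergence proofs in [7–9], however, use a function that is bounded and totally convex on bounded sets. Such a function exists only on a superreflexive space ([11]; see Lemma 2). The other explicit methods known to us, such as [12–14], also need a Hilbert space or uniform convexity and smoothness.

Two classical approaches do reach all reflexive spaces after renorming. Tikhonov–Browder regularization [15] solves a perturbed problem at every step. The shrinking projection method of Kimura and Takahashi [16] keeps every constraint it has generated, and it treats monotone problems through their resolvents.

This leaves two questions. Is reflexivity enough for an explicit iteration with fixed memory? Is it needed for any iteration at all? We answer both affirmatively.

1. Algorithm 1 converges strongly in every reflexive space, for solvable problems satisfying (A1)–(A4) below (Theorem 1). These assumptions contain no Lipschitz-type condition. Fixed point constraints are allowed under the closedness condition (4) (Corollary 1). In particular, the method finds a zero of any maximal monotone operator with full domain that has one, using only point evaluations (Corollary 2).

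2. If $C$ has a bounded closed convex subset that is not weakly compact, then no deterministic method based on operator evaluations solves all solvable monotone Lipschitz variational inequalities on $C$ (Theorem 2). This holds even with unlimited memory and only weak convergence required. Together, the two theorems characterize the feasible sets on which a convergent method exists (Theorem 3).

Example 3 shows why the steps are chosen adaptively. In a reflexive space that is not superreflexive, the usual anchored iteration with prescribed steps can be unbounded for a single constraint.

Several ingredients are borrowed. Switching between constraints and objective goes back to Polyak [17], and accumulating subgradients in the dual space follows Nesterov [18]. Tracking a lower bound for the distance from the anchor to the solution set underlies Haugazeau's method [19], and adaptive anchoring weights appear in [20]. What replaces uniform convexity here is Lemma 9: if the steps were summable, the dual iterates would converge in norm, and continuity at that single limit point would keep the steps from vanishing. The converse combines James's triangular systems [21] with a resisting oracle [22] and local smoothing, as in [23].

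Throughout, $E^*$ is the dual of $E$, $\langle\cdot,\cdot\rangle$ is the duality pairing, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. The fixed point set of a mapping $T$ is $F(T)$, and $s_+=\max\{s,0\}$.

## 2. Preliminaries

We call $C$ *boundedly weakly compact* if all its bounded closed convex subsets are weakly compact. This is automatic when $E$ is reflexive. For a convex function $f$, put
$$J_f(x,y)=f(x)+f(y)-2f\Big(\frac{x+y}2\Big).$$
If $f$ is Gâteaux differentiable, its Bregman distance is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and $J_f\le D_f$.

The function $f$ is *uniformly convex* on a set if, for each $\varepsilon>0$, $J_f$ is bounded away from zero on pairs in that set at distance at least $\varepsilon$. For the functions used in [7–9], total convexity on bounded sets is equivalent to uniform convexity on bounded sets [24].

**Lemma 1** (James [25]; see [26], Part 4). *If $E$ is not superreflexive, then for every $N$ there are $e_1,\dots,e_N$ and $e_1^*,\dots,e_N^*$ in the unit balls of $E$ and $E^*$ such that $\langle e_i^*,e_j\rangle=\frac12$ for $i\le j$ and $\langle e_i^*,e_j\rangle=0$ for $i>j$.*

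**Lemma 2** (cf. [11]). *If some convex function is bounded and uniformly convex on the unit ball of $E$, then $E$ is superreflexive.*

**Proof.** Otherwise, apply Lemma 1 with $N=2^n$, and assign to each dyadic interval of indices the average of the corresponding $e_j$. The average over an interval is the midpoint of the averages over its two halves, and these are at distance at least $\frac12$. Hence the mean value of the function increases by a fixed positive amount from each dyadic level to the next. For large $n$ this contradicts boundedness. □

We replace uniform convexity by a pointwise assumption.

**(F)** The function $f:C\to\mathbb R$ is convex, lower semicontinuous and strongly coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $C$. It is also *locally uniformly convex*: if $x,y_n\in C$ and $J_f(x,y_n)\to0$, then $y_n\to x$.

The function $s\mapsto J_f(x,x+s(y-x))$ is nondecreasing on $[0,1]$. Therefore uniform convexity on bounded sets implies local uniform convexity.

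**Lemma 3.** *If $C$ is boundedly weakly compact, then some function satisfies (F). If $E$ is reflexive, the function can be chosen on all of $E$, Gâteaux differentiable and bounded on bounded sets.*

**Proof.** Fix $c\in C$. The closed span of $C-c$ is generated by the weakly compact set $\{x\in C-c:\|x\|\le1\}$. By Troyanski's theorem [27], it has an equivalent locally uniformly rotund norm $|\cdot|$. Take $f(x)=|x-c|^2$. A reflexive space has an equivalent norm that is both locally uniformly rotund and smooth ([28], Chapter VII), and its square gives the second assertion. □

**Lemma 4.** *Let $C$ be boundedly weakly compact and let $f$ satisfy (F). For each $\theta\in E^*$, the function $f-\langle\theta,\cdot\rangle$ has a unique minimizer $\Pi(\theta)$ on $C$, and $\Pi$ is norm-to-norm continuous. Moreover,*
$$\Delta(p,\theta):=f(p)-f(\Pi(\theta))-\langle\theta,p-\Pi(\theta)\rangle$$
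*satisfies, for all $p\in C$ and $\theta,\theta'\in E^*$,*
$$0\le J_f(p,\Pi(\theta))\le\Delta(p,\theta), \tag{2}$$
$$\Delta(p,\theta')\le\Delta(p,\theta)+\langle\theta'-\theta,\Pi(\theta')-p\rangle. \tag{3}$$

**Proof.** The sublevel sets of $f-\langle\theta,\cdot\rangle$ are bounded, closed and convex, hence weakly compact. So a minimizer exists. It is unique because (F) implies strict convexity.

Put $x=\Pi(\theta)$. Then $J_f(p,x)=\Delta(p,\theta)-2\Delta(\frac{p+x}2,\theta)$ and $\Delta\ge0$, which gives (2). The right side of (3) minus its left side equals $\Delta(\Pi(\theta'),\theta)\ge0$.

Let $\theta_n\to\theta$ and $y_n=\Pi(\theta_n)$. Since $f(y_n)\le f(x)+\langle\theta_n,y_n-x\rangle$, strong coercivity shows that $\{y_n\}$ is bounded. Hence
$$J_f(x,y_n)\le\Delta(x,\theta_n)+\Delta(y_n,\theta)=\langle\theta_n-\theta,y_n-x\rangle\to0,$$
and $y_n\to x$ by (F). □

We make the following assumptions on $g$.

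**(A1)** $g(x,x)=0$ on $C$, and $g$ is pseudomonotone: $g(x,y)\ge0$ implies $g(y,x)\le0$. Equivalently, $g(x,y)>0$ implies $g(y,x)<0$.

**(A2)** Each $g(x,\cdot)$ is convex and lower semicontinuous. A map $\xi:C\to E^*$ is given such that $g(x,y)\ge\langle\xi(x),y-x\rangle$ for all $x,y\in C$.

**(A3)** Each $g(\cdot,y)$ is upper semicontinuous on line segments in $C$.

**(A4)** At least one of the following holds.

- (a) Either $g$ is monotone, meaning $g(x,y)+g(y,x)\le0$, or each $g(\cdot,y)$ is sequentially weakly upper semicontinuous. In addition, either $\xi$ is bounded on bounded sets or $\operatorname{int}C\ne\emptyset$.
- (b) $\operatorname{int}C\neq\emptyset$, and for every bounded $B\subset C$ the functions $g(\cdot,y)$, $y\in B$, are equicontinuous at each point of $C$.

**Lemma 5** (cf. [10]). *Assume (A1)–(A3), and let $K\subset C$ be nonempty, closed and convex. The solution set of (1) with $K$ in place of $C$ is $\bigcap_{y\in K}M(y)$, where $M(y)=\{x\in K:g(y,x)\le0\}$. This set is closed and convex, and it is nonempty if $K$ is weakly compact.*

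**Proof.** Solutions belong to every $M(y)$ by (A1). Conversely, let $x$ belong to the intersection, let $y\in K$, and put $y_s=x+s(y-x)$ for $0<s<1$. Then
$$0=g(y_s,y_s)\le s\,g(y_s,y)+(1-s)\,g(y_s,x)\le s\,g(y_s,y),$$
so $g(x,y)\ge0$ by (A3).

Each $M(y)$ is closed and convex. If a point $x\in\operatorname{conv}\{y_1,\dots,y_k\}$ belonged to no $M(y_i)$, then $g(x,y_i)<0$ for all $i$, and convexity would give $g(x,x)<0$. Fan's KKM lemma [29], applied in the weak topology, now gives the last assertion. □

The additional constraints are described by separating half-spaces.

**Definition 1.** *A separator of a set $S\subset C$ is a pair of maps $a:C\to E^*$ and $d:C\to[0,1]$ such that:*

1. *$\|a(x)\|\le1$ for all $x\in C$, and $\langle a(x),x-p\rangle\ge d(x)$ for all $x\in C$ and $p\in S$;*
2. *if $y_n\in C$, $y_n\rightharpoonup y$ and $d(y_n)\to0$, then $y\in S$.*

A set with a separator is closed and convex. Indeed, a point $p\in C$ that satisfies all the inequalities $\langle a(x),x-p\rangle\ge d(x)$ has $d(p)=0$, and so lies in $S$.

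Recall that $T:C\to E$ is *quasi-Bregman nonexpansive* if $F(T)\ne\emptyset$ and $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$. We use the closedness condition
$$y_n\in C,\quad y_n\rightharpoonup y,\quad D_f(y_n,Ty_n)\to0\quad\Longrightarrow\quad y\in F(T). \tag{4}$$
If $f$ is uniformly convex on bounded sets, (4) follows from demiclosedness of $I-T$ at zero, the assumption made in [9].

**Lemma 6.** *(i) Let $f:E\to\mathbb R$ be convex, Gâteaux differentiable and bounded on bounded sets. If $T$ is quasi-Bregman nonexpansive and satisfies (4), then $F(T)$ has a separator that uses one evaluation of $T$.*

*(ii) If $c:E\to\mathbb R$ is convex and bounded on bounded sets, then $\{x\in C:c(x)\le0\}$ has a separator that uses one value and one subgradient of $c$.*

**Proof.** (i) Put $b(x)=\nabla f(x)-\nabla f(Tx)$. For $p\in F(T)$, the three-point identity gives
$$\langle b(x),x-p\rangle=D_f(x,Tx)+D_f(p,x)-D_f(p,Tx)\ge D_f(x,Tx).$$
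Thus condition 1 holds for
$$a(x)=\frac{b(x)}{\max\{1,\|b(x)\|\}},\qquad d(x)=\min\Big\{1,\frac{D_f(x,Tx)}{\max\{1,\|b(x)\|\}}\Big\}.$$
The gradient $\nabla f$ is bounded on bounded sets. For $\|w\|\le1$, the inequality $D_f(p+w,Tx)\ge0$ gives
$$\langle\nabla f(Tx),w\rangle\le f(p+w)-f(p)+D_f(p,x).$$
Hence $b$ is bounded on bounded sets, and condition 2 follows from (4).

(ii) If $c(x)\le0$, take $a(x)=0$ and $d(x)=0$. Otherwise, use the same formulas with $b(x)\in\partial c(x)$ and with $c(x)$ in place of $D_f(x,Tx)$. Condition 1 is the subgradient inequality. Condition 2 holds because $\partial c$ is bounded on bounded sets and $c$ is weakly lower semicontinuous. □

## 3. Main Results

In this section, $C$ is boundedly weakly compact, $f$ satisfies (F), and $g$ satisfies (A1)–(A4). For $i=1,2,\dots$, the pair $(a_i,d_i)$ is a separator of $S_i\subset C$. An absent constraint is represented by $S_i=C$, $a_i=0$ and $d_i=0$. We fix an anchor $u^*\in E^*$ and put
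$$Sol=EP(g)\cap\bigcap_{i\ge1}S_i,\qquad h(x)=f(x)-\langle u^*,x\rangle.$$

> **Algorithm 1: Halpern-subgradient method**
>
> **Initialization:** Set $\theta_0=u^*$, $x_0=\Pi(\theta_0)$, $\rho_0=h(x_0)$, $t_0=0$ and $n=0$.
>
> **Step 1:** Put $\delta_n=(1+t_n)^{-1/2}$ and $\varepsilon_n=\frac12(1+t_n)^{-2}$. Choose $v_n$ and $\kappa_n$ by the first rule that applies.
>
> - **(H)** If $h(x_n)-\rho_n\ge\delta_n$, set $v_n=\theta_n-u^*$ and $\kappa_n=h(x_n)-\rho_n$.
> - **(S)** If $d_i(x_n)\ge\delta_n$ for some $i\le1+t_n$, take the least such $i$ and set $v_n=a_i(x_n)$ and $\kappa_n=d_i(x_n)$.
> - **(G)** Otherwise, set $\kappa_n=0$ and $v_n=\xi(x_n)/\|\xi(x_n)\|$, with $v_n=0$ if $\xi(x_n)=0$.
>
> **Step 2:** Let $\lambda_n$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that
> $$\langle v_n,\,x_n-\Pi(\theta_n-\lambda v_n)\rangle\le\varepsilon_n. \tag{5}$$
>
> **Step 3:** Set
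> $$\theta_{n+1}=\theta_n-\lambda_nv_n,\qquad x_{n+1}=\Pi(\theta_{n+1}),\qquad\rho_{n+1}=\rho_n+\lambda_n(\kappa_n-\varepsilon_n).$$
> Set $t_{n+1}=t_n+\lambda_n$ if rule (G) was used, and $t_{n+1}=t_n$ otherwise. Increase $n$ by one and return to Step 1.

**Remark 1.**

(i) Step 2 terminates because $\Pi$ is continuous. It needs no further evaluation of $g$ or of the separators. Only $\theta_n$, $\rho_n$ and $t_n$ have to be stored.

(ii) Rule (H) gives $\theta_{n+1}=\lambda_nu^*+(1-\lambda_n)\theta_n$, which is Halpern's step in the dual space. We will see that $\rho_n$ is a lower bound for $h$ on $Sol$. The anchor is used only when it improves this bound.

(iii) Compared with [9], we drop the Lipschitz-type condition and all uniform assumptions on $f$. Assumption (A4) is not listed in [9], although the passage to a weak limit in the proof there also calls for a weak continuity property of $g$.

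Let $G$ be the set of iterations that use rule (G). We first show that the normalized subgradients have a uniform margin on any weakly compact convex set that contains no equilibrium.

**Lemma 7.** *Let $K\subset C$ be nonempty, weakly compact and convex, with $K\cap EP(g)=\emptyset$. Then there are $p\in C$ and $\eta>0$ such that*
$$\langle\xi(y),y-p\rangle\ge\eta\|\xi(y)\|>0\qquad\text{for all }y\in K. \tag{6}$$

**Proof.** If $\xi(y)=0$, then $y\in EP(g)$. So $\xi$ does not vanish on $K$.

The set $EP(g)$ is closed and convex, so it is either empty or strictly separated from $K$. Hence there is $r>0$ such that $K_r=\{x\in C:\operatorname{dist}(x,K)\le r\}$ misses $EP(g)$. The set $K_r$ is weakly compact and convex. By Lemma 5, there is $q\in K_r$ with $g(q,\cdot)\ge0$ on $K_r$.

Suppose that $g(q,y)=0$ for some $y\in K$. Then $y$ is a local, hence global, minimizer of the convex function $g(q,\cdot)$ on $C$. This gives $q\in EP(g)$, which is false. By weak lower semicontinuity, it follows that
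$$\min_{y\in K}g(q,y)>0. \tag{7}$$

Define the lower semicontinuous convex function
$$\psi(z)=\sup_{y\in K}\langle\xi(y),z-y\rangle,\qquad z\in E.$$
For $z\in C$, (A2) gives $\psi(z)\le\sup_{y\in K}g(y,z)$. If $\psi\le0$ on a closed ball with centre $p\in C$ and radius $\eta$, then taking the supremum over that ball gives (6).

Assume (A4)(a). If $g$ is monotone, then $\psi(z)\le-\min_{y\in K}g(z,y)$ on $C$. If $g(\cdot,z)$ is sequentially weakly upper semicontinuous, then its supremum over $K$ is attained. In both cases $\psi$ is finite on $C$, and $\psi(q)<0$ by (7) and (A1).

- If $\xi$ is bounded on $K$, then (6) holds with $p=q$.
- If $\operatorname{int}C\ne\emptyset$, move slightly from $q$ towards an interior point. By convexity, we obtain $p\in\operatorname{int}C$ with $\psi(p)<0$. A lower semicontinuous convex function on a Banach space is continuous on the interior of its domain. Hence $\psi\le0$ on a ball around $p$.

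Assume (A4)(b). By (7) and equicontinuity, there is a neighbourhood $U$ of $q$ in $C$ such that $g(z,y)>0$ for all $z\in U$ and $y\in K$. Then $\psi\le0$ on $U$ by (A1). Since $C$ is convex and has interior points, $U$ contains a ball. □

For $p\in C$, define
$$r_n(p)=\Delta(p,\theta_n)-h(p)+\rho_n.$$

**Lemma 8.** *For all $p\in C$ and $n\ge0$,*
$$r_{n+1}(p)\le r_n(p)+\lambda_n\big(\kappa_n-\langle v_n,x_n-p\rangle\big). \tag{8}$$
*Under rule (H), the right side equals $(1-\lambda_n)r_n(p)$. Consequently,*
$$0\le\Delta(p,\theta_n)\le h(p)-\rho_n\qquad\text{for all }p\in Sol,\ n\ge0. \tag{9}$$

**Proof.** By (3) and (5),
$$\begin{aligned}\Delta(p,\theta_{n+1})&\le\Delta(p,\theta_n)-\lambda_n\langle v_n,x_{n+1}-p\rangle\\&\le\Delta(p,\theta_n)-\lambda_n\langle v_n,x_n-p\rangle+\lambda_n\varepsilon_n.\end{aligned}$$
Adding the update of $\rho_n$ gives (8). Under rule (H),
$$\langle v_n,x_n-p\rangle=\Delta(p,\theta_n)+h(x_n)-h(p)=r_n(p)+\kappa_n,$$
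which proves the second assertion.

Let $p\in Sol$. Under rule (S), Definition 1 gives $\langle v_n,x_n-p\rangle\ge\kappa_n$. The same inequality holds under rule (G), because $\langle\xi(x_n),p-x_n\rangle\le g(x_n,p)\le0$. Since $r_0(p)=0$ and $\lambda_n\le1$, induction gives $r_n(p)\le0$ for all $n$. This is (9). □

**Lemma 9.** *We have $\rho_n\ge\rho_0-1$ for all $n$, and $\rho_n$ tends to a limit $\rho\in(-\infty,+\infty]$. If $\rho<\infty$, then $t_n\to\infty$, and there is a constant $M$ such that*
$$\sum_{k<n,\ k\notin G}\lambda_k\le M\sqrt{1+t_n}\qquad\text{for all }n. \tag{10}$$

**Proof.** We have
$$\rho_n-\rho_0=\sum_{k<n,\ k\notin G}\lambda_k(\kappa_k-\varepsilon_k)-\sum_{k<n,\ k\in G}\lambda_k\varepsilon_k.$$
Since $1+t_{k+1}\le2(1+t_k)$,
$$\sum_{k\in G}\lambda_k\varepsilon_k\le\sum_{k\in G}\Big(\frac1{1+t_k}-\frac1{1+t_{k+1}}\Big)\le1.$$
For $k<n$ with $k\notin G$, we have $\kappa_k-\varepsilon_k\ge\delta_k/2\ge\delta_n/2>0$. These facts prove the assertions about $\rho_n$. When $\rho<\infty$, they also give (10) with $M=2(\sup_n\rho_n-\rho_0+1)$.

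Now let $\rho<\infty$, and suppose that $\{t_n\}$ is bounded. Then $\varepsilon:=\inf_n\varepsilon_n>0$, and $\sum_n\lambda_n<\infty$ by (10). Under each of the three rules,
$$\|\theta_{n+1}-u^*\|\le\|\theta_n-u^*\|+\lambda_n.$$
So $\{\theta_n\}$ and $\{v_n\}$ are bounded. It follows that $\sum_n\|\theta_{n+1}-\theta_n\|<\infty$, and $\theta_n$ converges in norm to some $\theta$.

Since $\lambda_n\to0$, the trial value $2\lambda_n$ violates (5) for all large $n$:
$$\langle v_n,\,\Pi(\theta_n)-\Pi(\theta_n-2\lambda_nv_n)\rangle>\varepsilon.$$
Both arguments of $\Pi$ converge to $\theta$, and $\{v_n\}$ is bounded. By Lemma 4, the left side tends to zero, a contradiction. □

We can now prove strong convergence.

**Theorem 1.** *Let $C$ be boundedly weakly compact, for example any nonempty closed convex subset of a reflexive space. Assume (F) and (A1)–(A4), and let each $S_i$ be given by a separator.*

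*(i) If $Sol\neq\emptyset$, then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique minimizer $z$ of $h$ on $Sol$, and $\rho_n\to h(z)$.*

*(ii) If $Sol=\emptyset$, then $\rho_n\to+\infty$.*

**Proof.** By (9), $Sol\ne\emptyset$ implies $\rho<\infty$. It therefore suffices to assume $\rho<\infty$ and to prove that $Sol\ne\emptyset$ and that the conclusions of (i) hold.

By Lemma 9, $t_n\to\infty$. Thus $G$ is infinite and $\delta_n\to0$. Whenever rule (S) or (G) is used,
$$h(x_n)<\rho_n+\delta_n, \tag{11}$$
so these iterates form a bounded set. Hence the sets
$$K_m=\overline{\operatorname{conv}}\{x_n:n\in G,\ n\ge m\}$$
are nonempty, weakly compact and decreasing in $m$.

*Step 1: every $K_m$ meets $EP(g)$.* Suppose that some $K_m$ does not, and take $p$ and $\eta$ from Lemma 7. For $n\in G$ with $n\ge m$, (6) and (8) give
$$r_{n+1}(p)\le r_n(p)-\eta\lambda_n.$$
For all $n$, Lemma 9 gives the lower bound
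$$r_n(p)\ge\rho_0-1-h(p). \tag{12}$$
Under rule (H), Lemma 8 and (12) give
$$r_{n+1}(p)-r_n(p)\le\lambda_n\big(h(p)-\rho_0+1\big).$$
Under rule (S), (8) gives
$$r_{n+1}(p)-r_n(p)\le\lambda_n\big(1+\|x_n-p\|\big),$$
and these $x_n$ are bounded. So there is $B>0$ such that $r_{n+1}(p)\le r_n(p)+B\lambda_n$ for all $n\notin G$. Summing and using (10), we obtain
$$r_n(p)\le r_m(p)-\eta(t_n-t_m)+BM\sqrt{1+t_n}\to-\infty.$$
This contradicts (12).

Since $EP(g)$ is weakly closed, compactness now gives a point
$$z\in EP(g)\cap\bigcap_mK_m.$$

*Step 2: $z\in Sol$.* Fix $i$. For all large $n\in G$, we have $i\le1+t_n$, and hence $d_i(x_n)<\delta_n$. Thus every weak subsequential limit of $\{x_n\}_{n\in G}$ lies in $S_i$. In particular, $S_i\ne\emptyset$.

Suppose that $z\notin S_i$. Choose $w\in E^*$ and $c\in\mathbb R$ with
$$\sup_{S_i}\langle w,\cdot\rangle<c<\langle w,z\rangle.$$
Since $z$ belongs to every $K_m$, infinitely many $n\in G$ satisfy $\langle w,x_n\rangle>c$. A weak subsequential limit of these points lies outside $S_i$, a contradiction.

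*Step 3: convergence.* By (11) and the convexity and lower semicontinuity of $h$, we have $h\le\sup_{n\ge m}(\rho_n+\delta_n)$ on $K_m$. Hence $h(z)\le\rho$. By (9), $h\ge\rho$ on $Sol$. Therefore $h(z)=\rho$, and $z$ minimizes $h$ on $Sol$. It is the only minimizer, by strict convexity. Finally, (2) and (9) give
$$J_f(z,x_n)\le h(z)-\rho_n\to0,$$
so $x_n\to z$ by (F). □

For the common solution problem studied in [9], Theorem 1 reads as follows.

**Corollary 1.** *Let $E$ be reflexive. Let $f:E\to\mathbb R$ satisfy (F) on $E$ and be Gâteaux differentiable and bounded on bounded sets. Let $g$ satisfy (A1)–(A4), and let $T_1,T_2,\dots:C\to E$ be quasi-Bregman nonexpansive mappings satisfying (4). Suppose that*
$$Sol=EP(g)\cap\bigcap_{i\ge1}F(T_i)\ne\emptyset.$$
*For $u\in E$, run Algorithm 1 with $u^*=\nabla f(u)$ and the separators of Lemma 6(i). Then $\{x_n\}$ converges strongly to the Bregman projection of $u$ onto $Sol$.*

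**Proof.** The functions $h$ and $D_f(\cdot,u)$ differ by a constant, so Theorem 1 applies. □

By Lemma 3, such an $f$ exists on every reflexive space. Each iteration evaluates only finitely many of the $T_i$.

## 4. Application: Variational Inequality

For $A:C\to E^*$, let $VI(C,A)$ be the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. This is $EP(g)$ for $g(x,y)=\langle Ax,y-x\rangle$, and we take $\xi=A$. We call $A$ monotone or pseudomonotone when this $g$ is, and *hemicontinuous* when it is weak\* continuous on line segments.

**Corollary 2.** *Let $C$ be boundedly weakly compact and let $f$ satisfy (F). In each of the following cases, Algorithm 1 converges strongly to a solution whenever one exists.*

*(i) The problem is $VI(C,A)$, where $A$ is monotone and hemicontinuous, and either $A$ is bounded on bounded sets or $\operatorname{int}C\neq\emptyset$.*

*(ii) The problem is $VI(C,A)$, where $A$ is pseudomonotone and norm-to-norm continuous, and $\operatorname{int}C\ne\emptyset$.*

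*(iii) The problem is $0\in Ax$, where $C=E$ and $A:E\rightrightarrows E^*$ is maximal monotone with full domain. Here $\xi$ is any selection of $A$.*

**Proof.** In (i) and (ii), assumptions (A1)–(A3) are immediate, and (A4)(a) and (A4)(b) hold, respectively.

In (iii), $E$ is reflexive. The operator $A$ is locally bounded, has weakly compact convex values, and has a sequentially norm-weak closed graph [30]. Hence
$$g(x,y)=\max_{w\in Ax}\langle w,y-x\rangle$$
is upper semicontinuous in $x$. It is also monotone and satisfies (A2), and $EP(g)=A^{-1}(0)$ by the separation theorem. Theorem 1 applies in all three cases. □

We turn to the converse. A *deterministic method* is a sequence of arbitrary maps which, at round $n\ge1$, assign to the previous answers $(Ax_1,\dots,Ax_{n-1})$ a query $x_n$ in the domain of $A$ and an estimate $z_n\in E$. The maps may depend on $E$ and $C$. No restriction is placed on memory or computation. Since $Ax_n$ determines the whole function $g(x_n,\cdot)$, the model includes methods that solve auxiliary convex programs exactly, as in [3,4,8,9].

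**Theorem 2.** *Suppose that $C$ is not boundedly weakly compact. Then there is a continuous affine function $\sigma:E\to\mathbb R$ with the following property. For every deterministic method, there is a Fréchet differentiable convex function $\varphi:E\to\mathbb R$ such that $A=\nabla\varphi$ is $1$-Lipschitz and sequentially weak-to-norm continuous, $VI(C,A)\neq\emptyset$, and*
$$\limsup_{n\to\infty}\ \inf_{p\in VI(C,A)}|\sigma(z_n)-\sigma(p)|\ge\frac16. \tag{13}$$
*In particular, $\{z_n\}$ does not converge weakly to a solution, and its distance from the solution set does not tend to zero.*

**Proof.** *Step 1: a triangular system in $C$.* Let $B\subset C$ be bounded, closed, convex and not weakly compact. We use the Kadets–Pełczyński criterion ([31], Theorem 1.5.6): a bounded set contains a basic sequence if its norm closure omits $0$ and its weak closure is not weakly compact. Applied to $B\times\{1\}\subset E\times\mathbb R$, it gives points $e_0,e_1,\dots\in B$ such that $\{(e_j,1)\}_{j\ge0}$ is basic.

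On the closed span of this sequence, consider the functionals
$$\sum_jc_j(e_j,1)\longmapsto\sum_{j\ge i}c_j,\qquad i\ge1.$$
Each is a tail projection followed by the last coordinate, so their norms are uniformly bounded. Extend them to $E\times\mathbb R$ with the same norms, and take a weak\* cluster point of the extensions. This cluster point vanishes at every $(e_j,1)$. Subtract it from each extension and evaluate at $(x,1)$. We obtain continuous affine functions $s_i$ on $E$ such that
$$s_i(e_j)=\begin{cases}1,&j\ge i,\\0,&j<i,\end{cases}\qquad\text{and}\qquad\liminf_{i\to\infty}s_i(x)\le0\quad\text{for all }x\in E. \tag{14}$$

Put $\sigma=s_1-s_2$ and $\tau=s_2-s_3$. For a probability vector $(\pi_j)_{j\ge0}$, the point $p=\sum_j\pi_je_j$ lies in $B$ and satisfies
$$\sigma(p)=\pi_1,\qquad\tau(p)=\pi_2,\qquad s_i(p)=\sum_{j\ge i}\pi_j.$$

*Step 2: a family of smooth convex functions.* Let $w_k>0$, and let $l_k$ be continuous affine functions on $E$ whose linear parts $l_k'$ satisfy
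$$\|l_k'\|+|l_k(0)|\le2^{-k},\qquad k\ge1. \tag{15}$$
Define $Lx=(l_k(x))_{k\ge1}\in\ell_2$ and
$$Q=\Big\{\mu\in\ell_2:\mu\ge0,\ \sum_kw_k\mu_k\le1\Big\},\qquad\varphi(x)=\max_{\mu\in Q}\Big\{\langle\mu,Lx\rangle-\frac12\|\mu\|_2^2\Big\}.$$
The set $Q$ is closed and convex, and $\varphi$ is convex. Since $\varphi(x)=\frac12\|Lx\|_2^2-\frac12\operatorname{dist}(Lx,Q)^2$, the function $\varphi$ is Fréchet differentiable, with
$$Ax=\nabla\varphi(x)=\sum_k\big(P_QLx\big)_k\,l_k',$$
where $P_Q$ is the metric projection onto $Q$. By (15), the linear part of $L$ is compact and has norm at most $1$. Hence $A$ is $1$-Lipschitz and sequentially weak-to-norm continuous.

Moreover, $\varphi\ge0$, with equality exactly where all the $l_k$ are nonpositive. Therefore
$$VI(C,A)=Z:=\{x\in C:l_k(x)\le0\text{ for all }k\}\qquad\text{whenever }Z\ne\emptyset. \tag{16}$$

We also need a condition under which $Ax$ depends on only finitely many $l_k$. Suppose that $\nu>0$ and $N$ satisfy
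$$\sum_{k\le N}w_k\big(l_k(x)-\nu w_k\big)_+=1,\qquad l_k(x)\le\nu w_k\quad\text{for all }k>N. \tag{17}$$
Put $\mu_k=(l_k(x)-\nu w_k)_+$. Then $\mu\in Q$, and $l_k(x)-\mu_k\le\nu w_k$, with equality when $\mu_k>0$. So $\langle Lx-\mu,\mu'-\mu\rangle\le\nu-\nu=0$ for all $\mu'\in Q$. Thus $\mu=P_QLx$, and
$$Ax=\sum_{k\le N}\big(l_k(x)-\nu w_k\big)_+\,l_k'. \tag{18}$$

*Step 3: choosing the function while the method runs.* Put $I_0=[0,\frac13]$. At round $n$, the previous answers determine $x_n$ and $z_n$. Let $k_n$ be the number of indices $j\le n$ with $\sigma(z_j)>\frac16$. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$ that does not contain $\tau(x_n)$.

Let $l_{3n-2}$, $l_{3n-1}$ and $l_{3n}$ be positive multiples, small enough for (15), of the following three functions, respectively:

- $2^{-k_n}(\frac13-\sigma)-s_{n+2}$;
- $\sigma-s_{k_n+3}$;
- whichever of $\tau-\max I_n$ and $\min I_n-\tau$ is positive at $x_n$.

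Numbers $\nu_j>0$ have already been chosen for $j<n$. Choose the three new weights so large that
$$l_k(x_j)\le\nu_jw_k\quad(j<n,\ 3n-2\le k\le3n),\qquad w_{3n}\,l_{3n}(x_n)>1.$$
By the last inequality and the intermediate value theorem, there is $\nu_n>0$ satisfying the equality in (17) for $x=x_n$ and $N=3n$. Answer the query with the corresponding right side of (18).

After all rounds, the $l_k$ and $w_k$ define a single function $\varphi$. The choice of the later weights ensures that all of (17) holds at every $x_n$. Thus every answer equals $Ax_n$, and we have described the actual run of the method on $A$.

*Step 4: the method fails.* Choose $t\in\bigcap_nI_n$. Every point $p$ with $\tau(p)=t$ satisfies $l_{3n}(p)\le0$ for all $n$.

*Case 1: $k_n$ is eventually equal to some $k$.* Put
$$p=\big(\tfrac13-t\big)e_0+\tfrac13e_1+te_2+\tfrac13e_{k+3}.$$
Then $\sigma(p)=\frac13$ and $\tau(p)=t$. For all $n$, we have $s_{n+2}(p)\ge0$ and $s_{k_n+3}(p)=\frac13$. Hence $p\in Z$.

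Every $q\in Z$ satisfies $2^{-k}(\frac13-\sigma(q))\le s_i(q)$ for all large $i$, so $\sigma(q)\ge\frac13$ by (14). On the other hand, $\sigma(z_n)\le\frac16$ for all large $n$.

*Case 2: $k_n\to\infty$.* The numbers $c_n=2^{-k_n}/3$ are nonincreasing and tend to zero. Put
$$p=(1-t-c_1)e_0+te_2+\sum_{n\ge1}(c_n-c_{n+1})e_{n+2}.$$
The coefficients form a probability vector. We have $\sigma(p)=0$, $\tau(p)=t$ and $s_{n+2}(p)=c_n$ for all $n$. Hence $p\in Z$.

The sequence $\{k_n\}$ takes every positive integer value. So every $q\in Z$ satisfies $\sigma(q)\le s_i(q)$ for all $i\ge4$, and $\sigma(q)\le0$ by (14). On the other hand, $\sigma(z_n)>\frac16$ infinitely often.

In both cases, (16) gives $VI(C,A)=Z\ne\emptyset$, and (13) follows. □

**Theorem 3.** *For a nonempty closed convex subset $C$ of a real Banach space $E$, the following are equivalent.*

*(i) $C$ is boundedly weakly compact.*

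*(ii) Some deterministic method converges strongly to a point of $VI(C,A)$ whenever this set is nonempty and $A:C\to E^*$ is monotone, hemicontinuous and bounded on bounded sets.*

*(iii) Some deterministic method converges weakly to a point of $VI(C,A)$ whenever this set is nonempty and $A$ is the $1$-Lipschitz gradient of a convex function on $E$.*

*When $C$ is the whole space or its closed unit ball, these conditions hold if and only if $E$ is reflexive.*

**Proof.** Lemma 3 and Corollary 2(i) show that (i) implies (ii), with Algorithm 1 as the method. Clearly (ii) implies (iii). Theorem 2 shows that (iii) implies (i). Finally, $E$ is reflexive exactly when its closed unit ball is weakly compact. □

## 5. Examples

The examples below are analytic. We report no numerical experiments.

**Example 1** (A space that is not superreflexive). Let $E$ be the $\ell_2$-sum of the spaces $(\mathbb R^k,\|\cdot\|_k)$, $k\ge2$. It is reflexive. It is not superreflexive, because its $k$th block is $k^{1/k}$-isomorphic to $\ell_\infty^k$. By Lemma 2, no function on $E$ has the properties used in the proofs of [7–9].

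The norm of $E$ is smooth, and it is locally uniformly rotund [32]. So $f=\frac12\|\cdot\|^2$ satisfies the hypotheses of Corollary 1. For $C=E$ and $k'=k/(k-1)$, the map $\Pi$ is explicit:
$$\Pi(\theta)_{k,j}=\|\theta_k\|_{k'}^{2-k'}\,|\theta_{k,j}|^{k'-1}\operatorname{sign}\theta_{k,j}.$$

If $\{y_n\}$ and $\{y_n'\}$ are bounded and $D_f(y_n,y_n')\to0$, then $y_n-y_n'$ tends to zero in every block, and hence weakly. Thus (4) holds in this space for Bregman projections onto closed convex subsets of $C$. It also holds for every sequentially weakly continuous quasi-Bregman nonexpansive mapping.

**Example 2** (Boundary solutions). Let $C$ be the set of positive semidefinite symmetric $k\times k$ matrices of trace one, and let $f(X)=\operatorname{tr}(X\log X)$. This function is continuous and strictly convex on the compact set $C$, so it satisfies (F). Here $\Pi(\Theta)=e^\Theta/\operatorname{tr}e^\Theta$.

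Every continuous pseudomonotone $A$ on $C$ satisfies (A1)–(A4). With $u^*=0$, Algorithm 1 therefore converges to the solution of maximal entropy. This includes the case of a singular solution, where $f$ has no gradient. For recent work on the convergence of Bregman iterates in optimization with kernels that have a boundary, see [33].

**Example 3** (Prescribed steps can fail). Let $E$ be reflexive but not superreflexive, let $C=E$, and let $f$ be as in Corollary 1. Fix $\theta_0,u^*\in E^*$ and a point $p\ne\Pi(\theta_0)$. Fix also $\alpha_n\in[0,1]$ and $\lambda_n>0$ with $\sum_n\lambda_n=\infty$ and $\alpha_n/\lambda_n\to0$.

We construct a map $a:E\to E^*$ with
$$\|a(x)\|\le1,\qquad\langle a(x),x-p\rangle\ge\tfrac1{48}\|x-p\|, \tag{19}$$
for which the iteration
$$x_n=\Pi(\theta_n),\qquad\theta_{n+1}=\alpha_nu^*+(1-\alpha_n)\theta_n-\lambda_na(x_n) \tag{20}$$
is unbounded. Together with $d(x)=\min\{1,\|x-p\|/48\}$, this map is a separator of $\{p\}$. So Algorithm 1, with $g=0$ and the same map $a$, converges to $p$.

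For $m<n$, (20) gives
$$\theta_n-u^*=\beta(\theta_m-u^*)-\sum_{k=m}^{n-1}\omega_k\,a(x_k),\qquad\omega_k=\lambda_k\prod_{k<j<n}(1-\alpha_j),$$
with $\beta\in[0,1]$. The sums $W_{m,n}=\sum_{k=m}^{n-1}\omega_k$ satisfy $W_{m,n+1}-W_{m,n}=\lambda_n-\alpha_nW_{m,n}$. They are unbounded in $n$, since otherwise these increments would eventually exceed $\lambda_n/2$.

We define $a$ along the orbit in consecutive blocks. At the start $m$ of a block, choose $n>m$ with $W_{m,n}\ge24(m+\|\theta_m-u^*\|)$. Apply Lemma 1 with $N=2^{n-m}$, and put $b_i=(2e_i^*-e_1^*)/6$. Then $\|b_i\|\le\frac12$, and $\langle b_i,e_j\rangle$ equals $\frac1{12}$ for $j\ge i$ and $-\frac1{12}$ for $j<i$.

Start with the index interval $\{1,\dots,N\}$. At each step $k=m,\dots,n-1$, let $i$ be the first index of the upper half of the current interval. Choose a sign $s$ with $s\langle b_i,x_k-p\rangle\ge0$, and keep the half on which $s\langle b_i,e_j\rangle=\frac1{12}$. Let $y_k^*$ be a unit functional with $\langle y_k^*,x_k-p\rangle=\|x_k-p\|$, and set
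$$a(x_k)=sb_i+c_ky_k^*,\qquad c_k\in\big[\tfrac1{48},\tfrac1{24}\big].$$
The map $\Pi=(\nabla f)^{-1}$ is injective, so $c_k$ can be chosen with $x_{k+1}\notin\{p,x_0,\dots,x_k\}$. Hence $a$ is well defined on the orbit and satisfies (19) there. Off the orbit, let $a(x)$ be any unit functional norming $x-p$.

At the end of the block one index $j$ remains, and $\langle a(x_k),e_j\rangle\ge\frac1{24}$ for $m\le k<n$. Therefore
$$\|\theta_n-u^*\|\ge\frac{W_{m,n}}{24}-\|\theta_m-u^*\|\ge m.$$
Thus $\theta_n=\nabla f(x_n)$ is unbounded. Since $\nabla f$ is bounded on bounded sets, $\{x_n\}$ is unbounded too.

## 6. Conclusions

Under (A1)–(A4), and (4) for the fixed point constraints, solvable equilibrium and common fixed point problems admit a strongly convergent explicit method with fixed memory in every reflexive Banach space. A line search allows local uniform convexity of $f$ to replace both the usual uniform assumptions and the Lipschitz-type condition. For monotone hemicontinuous operators that are bounded on bounded sets, a deterministic method that converges on every solvable variational inequality exists exactly when the feasible set is boundedly weakly compact.

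We have proved no convergence rate, and the steps of Algorithm 1 may be much smaller than those of an extragradient method on problems where both apply. Theorem 2 concerns deterministic methods only. We do not know whether, for a method with fixed memory, (A4) can be removed or (4) can be replaced by ordinary demiclosedness outside superreflexive spaces.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
3. Quoc, T.D.; Muu, L.D.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
4. Hieu, D.V. Halpern subgradient extragradient method extended to equilibrium problems. *RACSAM* **2017**, *111*, 823–840.
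5. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
6. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
7. Reich, S.; Sabach, S. Two strong convergence theorems for a proximal method in reflexive Banach spaces. *Numer. Funct. Anal. Optim.* **2010**, *31*, 22–44.
8. Eskandani, G.Z.; Raeisi, M.; Rassias, T.M. A hybrid extragradient method for solving pseudomonotone equilibrium problems using Bregman distance. *J. Fixed Point Theory Appl.* **2018**, *20*, 132.
9. Bokodisa, A.T.; Jolaoso, L.O.; Aphane, M. Halpern-subgradient extragradient method for solving equilibrium and common fixed point problems in reflexive Banach spaces. *Mathematics* **2021**, *9*, 743.
10. Bianchi, M.; Schaible, S. Generalized monotone bifunctions and equilibrium problems. *J. Optim. Theory Appl.* **1996**, *90*, 31–43.
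11. Borwein, J.; Guirao, A.J.; Hájek, P.; Vanderwerff, J. Uniformly convex functions on Banach spaces. *Proc. Am. Math. Soc.* **2009**, *137*, 1081–1091.
12. Bruck, R.E. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *J. Math. Anal. Appl.* **1974**, *48*, 114–126.
13. Iusem, A.N.; Nasri, M. Korpelevich's method for variational inequality problems in Banach spaces. *J. Glob. Optim.* **2011**, *50*, 59–76.
14. Chidume, C.E.; Idu, K.O. Approximation of zeros of bounded maximal monotone mappings, solutions of Hammerstein integral equations and convex minimization problems. *Fixed Point Theory Appl.* **2016**, *2016*, 97.
15. Alber, Y.; Ryazantseva, I. *Nonlinear Ill-Posed Problems of Monotone Type*; Springer: Dordrecht, 2006.
16. Kimura, Y.; Takahashi, W. On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. *J. Math. Anal. Appl.* **2009**, *357*, 356–363.
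17. Polyak, B.T. A general method of solving extremum problems. *Soviet Math. Dokl.* **1967**, *8*, 593–597.
18. Nesterov, Y. Primal-dual subgradient methods for convex problems. *Math. Program.* **2009**, *120*, 221–259.
19. Haugazeau, Y. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris, 1968.
20. He, S.; Xu, H.-K.; Dong, Q.-L.; Mei, N. Convergence analysis of the Halpern iteration with adaptive anchoring parameters. *Math. Comp.* **2024**, *93*, 327–345.
21. James, R.C. Weak compactness and reflexivity. *Israel J. Math.* **1964**, *2*, 101–119.
22. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, 1983.
23. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **2015**, *31*, 1–14.
24. Butnariu, D.; Resmerita, E. Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces. *Abstr. Appl. Anal.* **2006**, *2006*, 84919.
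25. James, R.C. Some self-dual properties of normed linear spaces. *Ann. Math. Stud.* **1972**, *69*, 159–175.
26. Beauzamy, B. *Introduction to Banach Spaces and Their Geometry*, 2nd ed.; North-Holland: Amsterdam, 1985.
27. Troyanski, S.L. On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. *Studia Math.* **1971**, *37*, 173–180.
28. Deville, R.; Godefroy, G.; Zizler, V. *Smoothness and Renormings in Banach Spaces*; Longman: Harlow, 1993.
29. Fan, K. A generalization of Tychonoff's fixed point theorem. *Math. Ann.* **1961**, *142*, 305–310.
30. Phelps, R.R. *Convex Functions, Monotone Operators and Differentiability*, 2nd ed.; Springer: Berlin, 1993.
31. Albiac, F.; Kalton, N.J. *Topics in Banach Space Theory*; Springer: New York, 2006.
32. Lovaglia, A.R. Locally uniformly convex Banach spaces. *Trans. Am. Math. Soc.* **1955**, *78*, 225–238.
33. Chen, H.; Fan, J.; So, A.M.-C. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.
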